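\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\CVaR}{CVaR}

\title{SGLD for portfolio CVaR minimization with a $z$-loss penalty:\\
a logarithmic Sobolev inequality uniform at low temperature}
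\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Writing the weights of $N$ assets as a softmax turns Conditional-Value-at-Risk (CVaR) minimization into an unconstrained nonconvex problem with discontinuous stochastic gradients. With a ridge penalty of weight $\gamma$, the known convergence time of stochastic gradient Langevin dynamics (SGLD) is exponential in the inverse temperature $\beta$.

We show that one further penalty removes this dependence. It is $\gamma N$ times the squared log-partition function of the centred logits, a form of the ``$z$-loss''. Assume only that each asset loss has a bounded second moment and that $\gamma\le1$. Then, for all $\beta\ge1/\gamma$, the Langevin diffusion has spectral gap at least $\gamma$ and logarithmic Sobolev rate at least $c\gamma^2/\log(e/\gamma)$, with $c$ independent of $\beta$ and $N$. The power $\gamma^2$ is optimal. For $N\ge3$ the coefficient $\gamma N$ is an exact threshold: below it, the gap can be exponentially small in $\beta$. For $\gamma\le 1/(N\log N)$, SGLD with step size $\lambda$ satisfies a Wasserstein-2 bound of order $\lambda^{1/2}$ whose constants are polynomial in $1/\gamma$ and free of $\beta$. Taking $\gamma$ of order $\epsilon/N$ up to logarithms, the last iterate minimizes the unpenalized CVaR to expected accuracy $\mathcal O(\epsilon)$ after $\widetilde{\mathcal O}(N^4\epsilon^{-6})$ steps. These results follow from a general criterion for potentials that become strongly convex, relative to a self-concordant function, after a change of variables. The criterion also covers Lipschitz convex losses of the softmax and, for $\beta\ge N/\gamma$, of the matrix softmax.
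\end{abstract}

\section{Introduction}

The CVaR of a portfolio is its average loss over the worst $1-\bar q$ fraction of outcomes. Let $X=(X^1,\dots,X^N)$ be the asset losses and let $A_N$ be the probability simplex. Rockafellar and Uryasev \cite{RU} showed that $\CVaR(a)=\min_{\eta}F(\eta,a)$ for $a\in A_N$, where
\begin{equation}\label{eq:F}
F(\eta,a):=\eta+\frac1{1-\bar q}\,\E\big[(\langle a,X\rangle-\eta)_+\big].
\end{equation}
The function $F$ is convex. The constraint on $a$ can be removed by setting $a=g(w)$, with $g_i(w)=e^{w_i}/\sum_je^{w_j}$, but convexity is then lost. Sabanis and Zhang \cite{SZ} and Ding, Sabanis and Zhang \cite{DSZ} add the penalty $\gamma|\theta|^2$, where $\theta=(\eta,w)$, and run SGLD. The algorithm approximately samples the Gibbs measure at inverse temperature $\beta$, which concentrates near the global minimizers when $\beta$ is large.

The analysis in \cite{DSZ} needs no density for $X$. It gives a Wasserstein-2 error of order $\lambda^{1/4}$ and, for fixed $\beta$ and fixed structural constants, an excess risk that is essentially linear in $N$. However, its time scale $T_0$ is exponential in $\beta/\gamma$, and its discretization constant is exponential in $T_0$. The excess risk bound reaches $\epsilon$ only when $\beta$ is at least of order $N/\epsilon$. The resulting iteration count is doubly exponential in $N$.

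The temperature is therefore the parameter that decides the complexity. We ask whether the convexity of \eqref{eq:F} can make the softmax dynamics mix at a rate that stays bounded below as $\beta\to\infty$. The answer depends on the penalty. It is negative for the ridge alone, and it becomes positive once a scalar term with a large enough coefficient is added. We determine that coefficient exactly.

\subsection{Literature Review}

Non-asymptotic guarantees for nonconvex SGLD go back to \cite{RRT}. For semi-convex potentials that are convex at infinity, Lytras, Makras and Sabanis \cite{LMS} obtain a logarithmic Sobolev inequality (LSI) by bounded perturbation of a strongly log-concave measure. This is the inequality used in \cite{DSZ}. Its constant is exponential in $\beta$, as it must be for a class that contains double wells.

Better dependence on $\beta$ is known under Polyak--\L ojasiewicz conditions. Chewi and Stromme \cite{CS} identify the limit of the rescaled LSI constant as $\beta\to\infty$, and \cite{ChS,GHS} prove functional inequalities at sufficiently low temperature. These works treat smooth potentials. Here the potential need not be differentiable, and the range $\beta\ge1/\gamma$ does not depend on the loss.

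In optimization, convexity after a change of variables is exploited in \cite{FHH}. There the change of variables has a Lipschitz inverse, which the softmax lacks. Softmax policy gradient can need exponential time \cite{LWCC}, and a logarithmic barrier restores polynomial bounds \cite{AKLM}. These results concern the value of the objective and do not address mixing. The $z$-loss, without centring, is used to stabilize the training of language models \cite{PaLM}.

Our spectral gap estimate is an application of the Brascamp--Lieb inequality \cite{BL}, as in the study of mirror Langevin diffusions \cite{Mirror}. That inequality has no general logarithmic Sobolev counterpart \cite{BoL}. The classical route to an LSI combines a spectral gap with a defective LSI, and in our problem it loses a factor $\beta\gamma$. The closest tools to ours are the Cheeger-type inequalities for self-concordant metrics in \cite{GLLST,KV}, proved by localization \cite{LS,KLS}. We use the same method to obtain an inequality that improves on sets of small measure, and this improvement recovers the lost factor. For the discretization we combine the splitting inequality of \cite{DMM} with the Moreau envelope argument of \cite{DD}, carried out in Wasserstein space.

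Our contributions are the following.
\begin{enumerate}
\item For the CVaR objective with ridge and $z$-loss penalties, under second moments and for $\gamma\le1$ and $\beta\ge1/\gamma$, we prove Poincar\'e and logarithmic Sobolev inequalities whose rates depend on neither $\beta$ nor $N$ (Theorem~\ref{thm:lsi}).
\item For $\gamma$ at most of order $1/(N\log N)$, we derive Wasserstein-2 and excess risk bounds for SGLD with polynomial constants, and a polynomial iteration count for the unpenalized problem (Theorem~\ref{thm:sgld}, Corollary~\ref{cor:complexity}). We do not claim that the exponents in this count are optimal.
\item We show that the coefficient of the $z$-loss, for $N\ge3$, and the power of $\gamma$ in the LSI are sharp (Theorem~\ref{thm:sharp}). In the worst case over convex losses, no smooth penalty with bias $\epsilon$ has a low-temperature relaxation time of smaller order than $N/\epsilon$. Ours attains this order up to logarithms (Theorem~\ref{thm:anypenalty}).
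\item We prove a general LSI criterion under hidden convexity and a matching result for SGLD (Theorems~\ref{thm:criterion} and~\ref{thm:general}). They apply to convex problems over the simplex and over density matrices (Proposition~\ref{prop:examples}).
\end{enumerate}

Section~\ref{sec:problem} defines the objective and the algorithm. Section~\ref{sec:main} states the main results, Section~\ref{sec:sharp} their sharpness, and Section~\ref{sec:general} the general theory. All proofs are in the appendices.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbf 1=(1,\dots,1)$, $\bar w=N^{-1}\sum_iw_i$, and $A_N^\circ$ for the relative interior of $A_N$. The law of $Y$ is $\cL(Y)$, the Wasserstein-2 distance is $W_2$, and $\KL$ is relative entropy. The symbol $\widetilde{\mathcal O}$ hides powers of $\log(N/\epsilon)$.

For a probability measure $\mu$ with a density, put $\cE_\mu(f)=\int|\nabla f|^2d\mu$ and $\Ent_\mu(f^2)=\int f^2\log(f^2/\!\int f^2d\mu)\,d\mu$. Let $C_P(\mu)$ and $\rho(\mu)$ be the least constants such that
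\[
\Var_\mu(f)\le C_P(\mu)\,\cE_\mu(f),\qquad \Ent_\mu(f^2)\le\rho(\mu)\,\cE_\mu(f)
\]
for all bounded Lipschitz $f$. If $\mu\propto e^{-\beta V}$, the Langevin generator $\beta^{-1}\Delta-\langle\nabla V,\nabla\rangle$ has \emph{relaxation time} $\beta C_P(\mu)$, the inverse of its spectral gap. Its \emph{logarithmic Sobolev rate} is $2/(\beta\rho(\mu))$.

A $C^3$ function $\varphi$ on an open convex set is \emph{self-concordant} if its restriction to every line satisfies $\varphi''>0$ and $|\varphi'''|\le2(\varphi'')^{3/2}$.

\section{CVaR of a portfolio with a $z$-loss penalty}\label{sec:problem}

Fix $N\ge2$, $\bar q\in(0,1)$ and $\gamma\in(0,1]$. The log-partition function of the centred logits is
\[
z(w):=\log\sum_{j=1}^Ne^{w_j-\bar w}=-\frac1N\sum_{i=1}^N\log g_i(w)\ \ge\ \log N .
\]
For $\kappa\ge0$ and $\theta=(\eta,w)\in\R^{N+1}$ define
\begin{equation}\label{eq:V}
V_\kappa(\theta):=F(\eta,g(w))+\gamma|\theta|^2+\gamma\kappa\,z(w)^2,
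\qquad \pi_{\beta,\kappa}(d\theta)\propto e^{-\beta V_\kappa(\theta)}d\theta .
\end{equation}
The objective of \cite{DSZ} is $V_0$. We work with $V:=V_N$ and $\pi_\beta:=\pi_{\beta,N}$. The reason for the choice $\kappa=N$ is the identity
\begin{equation}\label{eq:identity}
|w|^2+Nz(w)^2=N\bar w^2+\sum_{i=1}^N\log^2g_i(w),
\end{equation}
which follows from $\log g_i(w)=(w_i-\bar w)-z(w)$. Its left side is convex in $w$, and its right side is convex in $(\bar w,g(w))$. For small $\gamma$, the objective $V$ is in general still nonconvex in $\theta$.

The algorithm is
\begin{equation}\label{eq:sgld}
\theta^\lambda_0=\theta_0,\qquad
\theta^\lambda_{n+1}=\theta^\lambda_n-\lambda H(\theta^\lambda_n,X_{n+1})+\sqrt{2\lambda/\beta}\;\xi_{n+1}.
\end{equation}
Here the $X_n$ are copies of $X$, the $\xi_n$ are standard Gaussian vectors, and all of these and $\theta_0$ are independent. With $I=1_{\{\langle g(w),x\rangle\ge\eta\}}$,
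\begin{align*}
H(\theta,x)&:=H^0(\theta,x)+2\gamma\theta+2\gamma Nz(w)\big(0,\ g(w)-N^{-1}\mathbf 1\big),\\
H^0(\theta,x)&:=\Big(1-\frac I{1-\bar q},\ \Big(\frac{I\,g_i(w)\,(x^i-\langle g(w),x\rangle)}{1-\bar q}\Big)_{i\le N}\Big).
\end{align*}
Only the last term of $H$ is absent from \cite{DSZ}. A step still uses one sample and $\mathcal O(N)$ operations.

\section{Assumptions and main results}\label{sec:main}

\begin{assumption}\label{as:moments}
$\E|\theta_0|^2<\infty$ and $M:=\max_i(\E|X^i|^2)^{1/2}<\infty$.
\end{assumption}

The law of $X$ may have atoms, and the dependence between the assets is arbitrary. Put $L:=\sqrt{1+M^2}/(1-\bar q)\ge1$ and
\begin{equation}\label{eq:K}
K:=20L\log(eL/\gamma).
\end{equation}
The bounds are expressed through
\begin{equation}\label{eq:delta}
\alpha:=\frac{\gamma^2}{1500K},\qquad
\delta_n:=20K\Big(\E|\theta_0|^2+\frac K\gamma\Big)e^{-\alpha\lambda n/3}+\frac{36K^3}{\alpha}\,\lambda .
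\end{equation}
Neither $\beta$ nor $N$ appears in these expressions.

\begin{theorem}\label{thm:lsi}
Let Assumption~\ref{as:moments} hold. For all $N\ge2$, $\gamma\in(0,1]$ and $\beta\ge1/\gamma$,
\[
C_P(\pi_\beta)\le\frac1{\beta\gamma},\qquad
\rho(\pi_\beta)\le\frac2{\beta\alpha}=\frac{3000K}{\beta\gamma^2}.
\]
\end{theorem}

\begin{remark}
If $\gamma N\log N\ge L$, the penalty dominates the loss and $V$ is strongly convex (Lemma~\ref{lem:structure}). The substance of the theorem lies in the opposite range, which is the one needed to approximate the unpenalized problem.
\end{remark}

\begin{theorem}\label{thm:sgld}
Let Assumption~\ref{as:moments} hold, and let $\gamma\in(0,1]$ satisfy $\gamma N\log N\le L$. For all $\beta\ge1/\gamma$, $\lambda\in(0,1/K]$ and $n\ge1$,
\begin{align*}
W_2^2\big(\cL(\theta_n^\lambda),\pi_\beta\big)&\le4\delta_n/\alpha,\\
\E[V(\theta^\lambda_n)]-\min V&\le\sqrt{2K\delta_n}+5\delta_n+\frac{5(N+1)}\beta\log(e\beta K).
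\end{align*}
\end{theorem}

In particular, the asymptotic Wasserstein error is at most $12K^{3/2}\alpha^{-1}\lambda^{1/2}$. Neither the step size nor the number of steps has to change when the temperature is lowered.

\begin{corollary}\label{cor:complexity}
Let Assumption~\ref{as:moments} hold and let $\epsilon\in(0,1/2]$. Choose
\[
\gamma=\frac{\epsilon}{N\log^2(N/\epsilon)},\quad \beta\ge\frac1\gamma,\quad
\lambda=\frac{\epsilon^2\alpha}{K^4},\quad
n\ge\frac3{\alpha\lambda}\log\frac{K^2(\E|\theta_0|^2+K/\gamma)}{\epsilon^2}.
\]
Write $\theta_n^\lambda=(\eta_n,w_n)$. Then
\[
\E[\CVaR(g(w_n))]-\min_{a\in A_N}\CVaR(a)\le C\epsilon,
\]
where $C$ depends only on $M$ and $\bar q$. For $\theta_0=0$ and fixed $M$ and $\bar q$, the required number of steps is $\widetilde{\mathcal O}(N^4\epsilon^{-6})$.
\end{corollary}

\section{Sharpness of the results}\label{sec:sharp}

The first result shows that Theorem~\ref{thm:lsi} fails for every smaller coefficient of the $z$-loss. In particular it fails for the ridge objective $V_0$.

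\begin{theorem}\label{thm:sharp}
Fix $\bar q\in(0,1)$.
\begin{enumerate}
\item Let $N\ge3$ and $\gamma\in(0,1]$. If $\kappa\ge N$, then $\sup_{\beta\ge1/\gamma}\beta\rho(\pi_{\beta,\kappa})<\infty$ for every square-integrable $X$. If $0\le\kappa<N$, there are a deterministic loss vector $X$ and $c>0$ such that $C_P(\pi_{\beta,\kappa})\ge e^{c\beta}$ for all large $\beta$.
\item Let $N=2$ and $X\equiv(0,1)$. There is $c=c(\bar q)>0$ such that, for all small $\gamma$,
\[
\liminf_{\beta\to\infty}\beta\rho(\pi_\beta)\ge\frac{c}{\gamma^2\log^2(1/\gamma)}.
\]
\end{enumerate}
\end{theorem}

With $\gamma$ as in Corollary~\ref{cor:complexity}, the relaxation time is at most $N\epsilon^{-1}\log^2(N/\epsilon)$. The proof of this bound uses only the convexity of the loss. In that generality, no other smooth penalty improves it by more than logarithms. Let $\mathbb H=\{w\in\R^N:\bar w=0\}$.

\begin{theorem}\label{thm:anypenalty}
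Let $P\in C^2(A_N^\circ)$ tend to $+\infty$ at the boundary, with $e^{-P\circ g}$ integrable on $\mathbb H$. Let $\epsilon\in(0,1/4]$ and $T>0$. Suppose that:
\begin{enumerate}
\item for each $i$, the function $1-a_i+P(a)$ has a minimizer with $a_i\ge1-\epsilon$;
\item for each convex polynomial $\psi$, the probability measure on $\mathbb H$ proportional to $e^{-\beta(\psi+P)\circ g}$ has relaxation time at most $T$ for all large $\beta$.
\end{enumerate}
Then $T\ge(N-1)/(16\epsilon)$.
\end{theorem}

\section{General case}\label{sec:general}

We now consider \eqref{eq:sgld} on $\R^d$ with a general measurable $H$ and i.i.d.\ data. The objective is $U:\R^d\to\R$, normalized so that $\min U=0$. Put $h(\theta)=\E[H(\theta,X)]$ and $\pi'_\beta\propto e^{-\beta U}$. In this section, $0<\gamma\le K$ are any constants for which the following assumptions hold, and $\alpha,\delta_n$ are given by \eqref{eq:delta}.

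\begin{assumption}[Growth]\label{as:growth}
$\E|\theta_0|^2<\infty$, and $\E|H(\theta,X)|^2\le K(K+U(\theta))$ for all $\theta$.
\end{assumption}

\begin{assumption}[Semi-convexity]\label{as:semi}
$U(\theta')\ge U(\theta)+\langle h(\theta),\theta'-\theta\rangle-\frac K2|\theta'-\theta|^2$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}[Dissipativity]\label{as:diss}
$U(\theta)\ge\gamma|\theta|^2-K$ and $\langle h(\theta),\theta\rangle\ge U(\theta)+\gamma|\theta|^2-K$ for all $\theta$.
\end{assumption}

Call $(\Psi,\varphi)$ an \emph{admissible chart} if $\Psi$ is a $C^1$ diffeomorphism from an open convex set $D\subset\R^d$ onto $\R^d$, $\varphi$ is self-concordant on $D$, and
\begin{equation}\label{eq:dominate}
|\Psi'(y)u|^2\le\langle u,\nabla^2\varphi(y)u\rangle\qquad(y\in D,\ u\in\R^d).
\end{equation}

\begin{assumption}[Hidden convexity]\label{as:hidden}
There are an admissible chart and $J\ge1$ such that $U\circ\Psi-2\gamma\varphi$ and $J\varphi-\log|\det\Psi'|$ are convex on $D$.
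\end{assumption}

The next theorem is the main tool of the paper. It does not use Assumptions~\ref{as:growth}--\ref{as:hidden}.

\begin{theorem}\label{thm:criterion}
Let $(\Psi,\varphi)$ be an admissible chart. Let $\mu$ be the image under $\Psi$ of a probability density $e^{-Q}$ on $D$, where $Q-\tau\varphi$ is finite and convex for some $\tau\ge1$. Then $C_P(\mu)\le1/\tau$. If, in addition, for some $A,B>0$,
\begin{equation}\label{eq:defective}
\Ent_\mu(f^2)\le A\,\cE_\mu(f)+B\int f^2d\mu\qquad(f\in C_c^1(\R^d)),
\end{equation}
then
\[
\rho(\mu)\le4A+\frac{268}\tau+\frac{512B}{\tau^2}.
\]
\end{theorem}

The classical tightening argument \cite[Proposition 5.1.3]{BGL} has $B/\tau$ in place of $B/\tau^2$. For a Gibbs measure, $B$ and $\tau$ are both proportional to $\beta$. The second power of $\tau$ is thus what gives $\rho=\mathcal O(1/\beta)$.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:growth}--\ref{as:hidden} hold, and let $\beta\ge\beta_0:=\max\{J/\gamma,\ (d/K)\log(eK/\gamma)\}$. Then $C_P(\pi'_\beta)\le1/(\beta\gamma)$ and $\rho(\pi'_\beta)\le2/(\beta\alpha)$. Moreover, for $\lambda\in(0,1/K]$ and $n\ge1$,
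\[
W_2^2\big(\cL(\theta^\lambda_n),\pi'_\beta\big)\le\frac{4\delta_n}\alpha,\qquad
\E[U(\theta_n^\lambda)]\le\sqrt{2K\delta_n}+5\delta_n+\frac{5d}\beta\log(e\beta K).
\]
\end{theorem}

For a real symmetric $N\times N$ matrix $w$, put $g(w)=e^w/\tr e^w$ and $z(w)=\log\tr e^w-N^{-1}\tr w$. This \emph{matrix softmax} parametrizes the positive definite matrices of trace one.

\begin{proposition}\label{prop:examples}
Let $N\ge2$, $L\ge1$, $\gamma\in(0,1]$ and $\gamma N\log N\le L$. Let $g$ be the vector or the matrix softmax. Suppose that $\psi(a,X)$ is integrable and convex in $a$ on the range of $g$, with a measurable subgradient $G(a,X)$. Suppose also that, for all $a$,
\[
\max_i\E[G_i(a,X)^2]\le L^2\ \text{ (vector case)},\qquad \E\|G(a,X)\|_{\rm op}^2\le L^2\ \text{ (matrix case)}.
\]
Let $U(w)=\E[\psi(g(w),X)]+\gamma(|w|^2+Nz(w)^2)+\mathrm{const}$, and obtain $H$ from $G$ by the chain rule. If $\E|\theta_0|^2<\infty$, then Theorem~\ref{thm:general} applies with $K$ as in \eqref{eq:K}. One has $\beta_0=1/\gamma$ in the vector case and $\beta_0=N/\gamma$ in the matrix case.
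\end{proposition}

\appendix

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:hidden}
For every finite convex $F$ on $\R\times A_N^\circ$, the function $V$ satisfies Assumption~\ref{as:hidden} with $J=1$.
\end{lemma}

\begin{proof}
Identify $D=\R^2\times A_N^\circ$ affinely with an open convex subset of $\R^{N+1}$. Let $\Pi$ be the orthogonal projection onto $\mathbb H$, and set
\[
\Psi(\eta,t,a)=\big(\eta,\ \Pi\log a+tN^{-1/2}\mathbf 1\big),\qquad
\varphi(\eta,t,a)=\frac{\eta^2+t^2}2-\sum_i\log a_i .
\]
The inverse of $\Psi$ is $(\eta,w)\mapsto(\eta,\sqrt N\bar w,g(w))$. For a direction $u=(\dot\eta,\dot t,\dot a)$, put $r_i=\dot a_i/a_i$. In this direction,
\[
\varphi''=\dot\eta^2+\dot t^2+|r|^2,\qquad\varphi'''=-2\sum_ir_i^3,\qquad|\Psi'u|^2=\dot\eta^2+\dot t^2+|\Pi r|^2 .
\]
Hence the chart is admissible. By \eqref{eq:identity},
\[
V\circ\Psi-2\gamma\varphi=F(\eta,a)+\gamma\sum_i(\log^2a_i+2\log a_i).
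\]
This is convex, because $(\log^2x+2\log x)''=-2x^{-2}\log x\ge0$ on $(0,1]$.

To find the Jacobian, write $e^{w_i}=Sa_i$ with $S>0$. Then $dw$ is a constant multiple of $S^{-1}dS\,da/\prod_ia_i$, and $dt=\sqrt N\,dS/S$ for fixed $a$. So $|\det\Psi'|$ is a constant multiple of $1/\prod_ia_i$. It follows that $\varphi-\log|\det\Psi'|=(\eta^2+t^2)/2+\mathrm{const}$, which is convex.
\end{proof}

\begin{lemma}\label{lem:structure}
Let Assumption~\ref{as:moments} hold. If $\gamma N\log N\ge L$, then $V-\gamma|\cdot|^2$ is convex. If $\gamma N\log N\le L$, then $U=V-\min V$ satisfies Assumptions~\ref{as:growth}--\ref{as:diss} with $K$ as in \eqref{eq:K}, and $\gamma(N+1)\log(eK/\gamma)\le K$.
\end{lemma}

\begin{proof}
\emph{The loss.} Fix $\theta=(\eta,w)$, and let $a=g(w)$ and $I=1_{\{\langle a,X\rangle\ge\eta\}}$. Since $\sum_ia_i^2(x^i-\langle a,x\rangle)^2\le\sum_ia_i(x^i)^2$, we have $\E|H^0(\theta,X)|^2\le L^2$.

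Put $b=1-\E[I]/(1-\bar q)$ and $v=\E[IX]/(1-\bar q)$, so that $\max_i|v_i|\le L$. The inequality $y_+\ge Iy$ gives
\[
F(\eta',g(w'))\ge b\eta'+\langle v,g(w')\rangle\qquad\text{for all }(\eta',w'),
\]
with equality at $\theta$. The gradient of the right side at $\theta$ is $h^0(\theta):=\E[H^0(\theta,X)]$. At any point, the second derivatives of $\langle v,g\rangle$ and of $z$ in a direction $u$ are, respectively,
\[
\sum_ig_i\,(v_i-\langle g,v\rangle)(u_i-\langle g,u\rangle)^2
\qquad\text{and}\qquad
\sum_ig_i\,(u_i-\langle g,u\rangle)^2\le|u|^2 .
\]
The first is at most $2L$ times the second in absolute value. Therefore the loss $F(\eta,g(w))$ and $h^0$ satisfy Assumption~\ref{as:semi} with constant $2L$. Also, $F(\eta,g(w))+2Lz(w)$ is a supremum of convex functions and hence convex.

If $\gamma N\log N\ge L$, then $s\mapsto\gamma Ns^2-2Ls$ is convex and nondecreasing for $s\ge\log N$. Composing it with the convex function $z$ proves the first assertion.

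Next, $F(\eta,a)\ge\E\langle a,X\rangle\ge-L$ and $F(0,a)\le L$. Since $\sum_ia_i\log(1/a_i)\le\log N$,
\begin{equation}\label{eq:h0}
\langle h^0(\theta),\theta\rangle=b\eta+\sum_ia_i(v_i-\langle a,v\rangle)\log a_i\ge F(\eta,a)-L-2L\log N .
\end{equation}

\emph{The penalty.} Let $R(\theta)=|\theta|^2+Nz(w)^2$. The function $R-|\cdot|^2$ is convex, $R(0)=N\log^2N$, and $|\nabla z|\le1$. Hence
\begin{equation}\label{eq:R}
\langle\nabla R(\theta),\theta\rangle\ge R(\theta)+|\theta|^2-N\log^2N,\qquad|\nabla R|^2\le4(N+1)R .
\end{equation}

\emph{The constants.} Suppose that $\gamma N\log N\le L$, and put $\ell=\log(eL/\gamma)\ge1$. Then $\log N\le\ell$, $\gamma N\log^2N\le L\ell$ and $\gamma(N+1)\le2.2L$. Assumption~\ref{as:semi} holds because $R$ is convex. From $-L\le\min V\le V(0)\le2L\ell$ we get $U\ge\gamma R-3L\ell$. By \eqref{eq:h0} and \eqref{eq:R},
\begin{align*}
\langle h(\theta),\theta\rangle&\ge U+\gamma|\theta|^2-5L\ell,\\
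\E|H(\theta,X)|^2&\le2L^2+8\gamma^2(N+1)R\le2L^2+18L(U+3L\ell).
\end{align*}
These bounds give Assumptions~\ref{as:growth} and~\ref{as:diss} with $K=20L\ell$. Finally, $\log(eK/\gamma)=\ell+\log(20\ell)\le4\ell$, which gives the last assertion.
\end{proof}

\section{Functional inequalities}

For $\tau\ge1$ and $p\in(0,1/2]$, put
\[
\Lambda(p):=\frac\tau{128}\min\{\tau,\log(1/p)\}.
\]
On this interval $\Lambda$ is nonincreasing and $p\mapsto p\sqrt{\Lambda(p)}$ is nondecreasing.

\begin{lemma}\label{lem:1d}
Let $\varphi$ be self-concordant on an open interval. Let $m(dt)=e^{-Q(t)}dt$ be a probability measure on that interval, with $Q-\tau\varphi$ finite and convex and $\tau\ge1$. If $f$ is bounded and $C^1$, and $m(f\ne0)\le p\le1/4$, then
\[
\int\frac{(f')^2}{\varphi''}\,dm\ge\Lambda(p)\int f^2dm .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a lower bound for the density.} Fix $t$, and let $u\le1/2$ be the smaller of the masses on the two sides of $t$. We claim that
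\begin{equation}\label{eq:hazard}
r:=\frac{e^{-Q(t)}}{u\sqrt{\varphi''(t)}}\qquad\text{satisfies}\qquad r^2\ge4\Lambda(u).
\end{equation}
The hypotheses and the value of $r$ are invariant under affine changes of variable. So we may assume that $t=0$, $\varphi''(0)=1$ and $u=m([0,\infty))$.

Self-concordance says that $(\varphi'')^{-1/2}$ is $1$-Lipschitz, so $\varphi''(x)\ge(1+|x|)^{-2}$. Integrating twice, we find $b\in\R$ such that
\[
Q(x)\ge Q(0)+bx+\tau\omega(|x|),\qquad\omega(x):=x-\log(1+x).
\]
If $b>0$, integration over $x>0$ gives $u\le e^{-Q(0)}/b$. Hence $b\le r$, whatever the sign of $b$. Integration over $x<0$ now gives
\[
\frac{1-u}u\le r\int_0^\infty e^{rx-\tau\omega(x)}dx .
\]
For $0\le y\le1/2$ we have $\sup_{x\ge0}(yx-\omega(x))=-y-\log(1-y)\le y^2$. Therefore, whenever $k>0$ and $r+k\le\tau/2$,
\begin{equation}\label{eq:odds}
\frac{1-u}u\le\frac rk\exp\frac{(r+k)^2}\tau .
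\end{equation}
There are three cases.
\begin{itemize}
\item If $r\ge\tau/4$, then \eqref{eq:hazard} is immediate.
\item If $\sqrt\tau/4\le r<\tau/4$, take $k=r$ in \eqref{eq:odds}. This gives $\log(1/u)\le\log2+4r^2/\tau\le16r^2/\tau$.
\item If $r<\sqrt\tau/4$, take $k=\sqrt\tau/4$. Since $(1-u)/u\ge\max\{1,\log(1/u)\}$, squaring \eqref{eq:odds} gives $\log(1/u)\le16\sqrt e\,r^2/\tau\le32r^2/\tau$.
\end{itemize}
This proves \eqref{eq:hazard}.

\emph{Step 2: Hardy's inequality.} Use the variable $x=m((-\infty,t])\in(0,1)$, and write $f(t)=\tilde f(x)$ and $\hat x=\min\{x,1-x\}$. By \eqref{eq:hazard},
\[
\int\frac{(f')^2}{\varphi''}\,dm\ge\int_0^14\hat x^2\Lambda(\hat x)\,\tilde f'(x)^2dx .
\]
Let $(x_1,x_2)$ be a component of $\{\tilde f\ne0\}$. Its length is at most $p$, and by symmetry we may assume that $x_1+x_2\le1$. Then $x_2\le5/8$, so $\tilde f(x_2)=0$ and $\hat x\ge x-x_1$ on the component. The monotonicity properties of $\Lambda$ give $\hat x^2\Lambda(\hat x)\ge(x-x_1)^2\Lambda(p)$ there.

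Integration by parts gives $\int_{x_1}^{x_2}\tilde f^2=-2\int_{x_1}^{x_2}(x-x_1)\tilde f\tilde f'$. By the Cauchy--Schwarz inequality,
\[
\int_{x_1}^{x_2}\tilde f^2dx\le4\int_{x_1}^{x_2}(x-x_1)^2(\tilde f')^2dx .
\]
Summing over the components proves the lemma.
\end{proof}

We use the localization lemma of Lov\'asz and Simonovits \cite{LS} in the form of \cite[Lemma 2.1]{KLS}. \emph{Let $G_1,G_2$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. Then there are $y_0,y_1\in\R^d$ and an affine function $l:[0,1]\to[0,\infty)$ such that}
\begin{equation}\label{eq:needle}
\int_0^1l(t)^{d-1}G_i\big((1-t)y_0+ty_1\big)\,dt>0,\qquad i=1,2 .
\end{equation}

\begin{lemma}\label{lem:fk}
Let $\mu$ be as in the first part of Theorem~\ref{thm:criterion}. If $f\in C_c^1(\R^d)$ and $\mu(\supp f)\le p<1/4$, then $\cE_\mu(f)\ge\Lambda(p)\int f^2d\mu$.
\end{lemma}

\begin{proof}
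Since $\Lambda$ is continuous, we may assume that $\mu(\supp f)<p$. The set $S=\Psi^{-1}(\supp f)$ is a compact subset of $D$. On $D$ define
\[
G_1=(p-1_S)e^{-Q},\qquad G_2=\big((\Lambda(p)f^2-|\nabla f|^2)\circ\Psi\big)\,e^{-Q},
\]
and extend both by zero. They are integrable and lower semicontinuous, and $\int G_1>0$. If the lemma fails, then $\int G_2>0$ as well, and \eqref{eq:needle} holds for some segment. This segment is not a point, because $G_2=0$ wherever $G_1>0$.

Let $y_t=(1-t)y_0+ty_1$. On the nonempty open interval $\{t\in(0,1):y_t\in D\}$, let $m$ be the probability measure proportional to $l(t)^{d-1}e^{-Q(y_t)}dt$. It is well defined because a log-concave density is bounded. Since $-\log l$ is convex, $m$ and $t\mapsto\varphi(y_t)$ satisfy the hypotheses of Lemma~\ref{lem:1d}.

The case $i=1$ of \eqref{eq:needle} says that $m(\{t:y_t\in S\})<p$. By \eqref{eq:dominate},
\[
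\Big(\frac d{dt}f(\Psi(y_t))\Big)^2\le|\nabla f(\Psi(y_t))|^2\,\frac{d^2}{dt^2}\varphi(y_t).
\]
Lemma~\ref{lem:1d} then contradicts the case $i=2$ of \eqref{eq:needle}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:criterion}}]
\emph{Poincar\'e inequality.} For a probability density $e^{-Q}$ on an open convex set, with $Q\in C^2$ and $\nabla^2Q\succ0$, the Brascamp--Lieb inequality \cite{BL} bounds the variance of a function $k$ by $\int\langle(\nabla^2Q)^{-1}\nabla k,\nabla k\rangle e^{-Q}$. Take $k=f\circ\Psi$. By $\nabla^2Q\succeq\tau\nabla^2\varphi$ and \eqref{eq:dominate},
\[
\langle(\nabla^2Q)^{-1}\nabla k,\nabla k\rangle\le\tau^{-1}|\nabla f|^2\circ\Psi .
\]
This gives $C_P(\mu)\le1/\tau$ when $Q$ is $C^2$. In general, mollify $Q-\tau\varphi$ on relatively compact convex subsets of $D$ and pass to the limit.

\emph{Functions with small support.} Let $f\in C_c^1$ with $\mu(\supp f)\le p<1/4$. Jensen's inequality gives $\Ent_\mu(f^2)\ge\log(1/p)\int f^2d\mu$. If $\log(1/p)\ge2B$, combine this with \eqref{eq:defective}. If $\log(1/p)<2B$, use Lemma~\ref{lem:fk}. In both cases,
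\begin{equation}\label{eq:small}
\log(1/p)\int f^2d\mu\le C_*\cE_\mu(f),\qquad C_*:=\max\Big\{2A,\frac{128}\tau,\frac{256B}{\tau^2}\Big\}.
\end{equation}

\emph{Slicing.} We use a continuous form of the truncation method of \cite{BCLS}. Choose $\chi\in C_c^1((0,4))$ with $\int\chi^2=1$ and $\int(\chi')^2\le1$. This is possible because $\pi^2/16<1$.

Let $f\in C_c^1$ with $\int f^2d\mu=1$, and put $f_s=f\,\chi(\log|f|-s)$ for $s\ge1$. By Chebyshev's inequality, $\mu(\supp f_s)\le e^{-2s}<1/4$. Also $\nabla f_s=(\chi+\chi')(\log|f|-s)\nabla f$ and $\int(\chi+\chi')^2\le2$. Applying \eqref{eq:small} to $f_s$ and integrating in $s$,
\[
\int f^2\Big(\int_1^\infty2s\,\chi(\log|f|-s)^2ds\Big)d\mu\le2C_*\cE_\mu(f).
\]
Where $\log|f|\ge5$, the inner integral is at least $\log f^2-8$. Elsewhere $\log f^2\le10$. By homogeneity,
\[
\Ent_\mu(f^2)\le2C_*\cE_\mu(f)+10\int f^2d\mu .
\]
This extends to bounded Lipschitz $f$ by cutoff and mollification.

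Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that $\Ent_\mu(f^2)\le\Ent_\mu((f-\int fd\mu)^2)+2\Var_\mu(f)$. Hence $\rho(\mu)\le2C_*+12/\tau$, which implies the stated bound.
\end{proof}

From here to the end of Appendix~\ref{app:risk}, Assumptions~\ref{as:growth}--\ref{as:hidden} hold and $\beta\ge\beta_0$. In particular, $\beta\gamma\ge1$ and $d/\beta\le K$. Write $Z_\beta=\int e^{-\beta U}d\theta$. By Assumption~\ref{as:semi}, $U$ is locally Lipschitz and $\nabla U=h$ almost everywhere. Assumption~\ref{as:growth} gives $|h|^2\le K(K+U)$, so
\begin{equation}\label{eq:sqrt}
\sqrt{K+U}\ \text{ is Lipschitz with constant }\sqrt K/2 .
\end{equation}
Thus $U$ grows at most quadratically, and all iterates have finite second moments.

\begin{lemma}\label{lem:lsi}
$C_P(\pi'_\beta)\le1/(\beta\gamma)$ and $\rho(\pi'_\beta)\le2/(\beta\alpha)$.
\end{lemma}

\begin{proof}
In the chart, $\pi'_\beta$ has potential $Q=\beta U\circ\Psi-\log|\det\Psi'|+\log Z_\beta$. By Assumption~\ref{as:hidden}, $Q-(2\beta\gamma-J)\varphi$ is convex. Since $\beta\gamma\ge J$, Theorem~\ref{thm:criterion} applies with $\tau=\beta\gamma$. This gives the first bound.

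We verify \eqref{eq:defective} by the classical argument of Rosen \cite{Rosen}. Let $f\in C_c^1$ with $\int f^2d\pi'_\beta=1$, and write $\cE=\cE_{\pi'_\beta}(f)$ and $u=\int f^2U\,d\pi'_\beta$. Integration by parts gives
\[
\beta\int f^2\langle h,\theta\rangle\,d\pi'_\beta=d+2\int f\langle\nabla f,\theta\rangle\,d\pi'_\beta\le d+\tau\int f^2|\theta|^2d\pi'_\beta+\frac\cE\tau .
\]
By Assumption~\ref{as:diss}, $\beta u\le\beta K+d+\cE/\tau$ and $\log Z_\beta\le\beta K+\frac d2\log(\pi/\tau)$.

The Euclidean LSI \cite[Section 6.2]{BGL} states that, for $\int k^2d\theta=1$ and $s>0$,
\[
\int k^2\log k^2d\theta\le2s\int|\nabla k|^2d\theta-\frac d2\log(2\pi s)-d .
\]
Take $k=fe^{-\beta U/2}Z_\beta^{-1/2}$ and $s=1/(\beta K)$. Then $\int|\nabla k|^2\le2\cE+\frac12\beta^2K(K+u)$, and
\begin{align*}
\Ent_{\pi'_\beta}(f^2)&=\int k^2\log k^2d\theta+\beta u+\log Z_\beta\\
&\le\frac{4\cE}{\beta K}+2\beta K+2\beta u+\frac d2\log\frac K{2\gamma}-d
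\ \le\ \frac{6\cE}\tau+4\beta K+d\log\frac{eK}\gamma .
\end{align*}
So \eqref{eq:defective} holds with $A=6/\tau$ and $B=5\beta K$. Theorem~\ref{thm:criterion} yields
\[
\rho(\pi'_\beta)\le\frac{292}{\beta\gamma}+\frac{2560K}{\beta\gamma^2}\le\frac{3000K}{\beta\gamma^2}=\frac2{\beta\alpha}.\qedhere
\]
\end{proof}

\section{Estimates for the algorithm}

For $\sigma$ with finite second moment, let $\mathcal H(\sigma)=\int\sigma\log\sigma$ be its negative entropy, and put
\[
\cF(\sigma):=\beta^{-1}\KL(\sigma\,|\,\pi'_\beta)=\int U\,d\sigma+\beta^{-1}\mathcal H(\sigma)+\beta^{-1}\log Z_\beta .
\]
We use three known facts.
\begin{enumerate}
\item If $\mu=\nu*\mathcal N(0,2sI_d)$, then $W_2^2(\mu,\sigma)\le W_2^2(\nu,\sigma)+2s(\mathcal H(\sigma)-\mathcal H(\mu))$; see \cite[Lemma 5]{DMM}.
\item For semi-convex $U$, the descending $W_2$-slope $|\partial\cF|(\sigma)$, when finite, equals $\beta^{-1}$ times the $L^2(\sigma)$ norm of $\nabla\log(d\sigma/d\pi'_\beta)$; see \cite[Theorem 10.4.13]{AGS}.
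\item The LSI implies $W_2^2(\sigma,\pi'_\beta)\le\rho(\pi'_\beta)\KL(\sigma\,|\,\pi'_\beta)$; see \cite{OV,BoGL}.
\end{enumerate}
By truncation and mollification, the LSI of Lemma~\ref{lem:lsi} applies to $f=(d\sigma/d\pi'_\beta)^{1/2}$. Facts (ii) and (iii) therefore give
\begin{equation}\label{eq:pl}
\cF(\sigma)\le\frac{|\partial\cF|^2(\sigma)}{2\alpha},\qquad W_2^2(\sigma,\pi'_\beta)\le\frac{2\cF(\sigma)}\alpha .
\end{equation}

Let $\mu_n=\cL(\theta^\lambda_n)$ and $\nu_{n+1}=\cL(\theta^\lambda_n-\lambda H(\theta^\lambda_n,X_{n+1}))$. For $n\ge1$ we have $\mu_n=\nu_n*\mathcal N(0,2\lambda\beta^{-1}I_d)$. Adding independent noise to an optimal coupling shows that
\begin{equation}\label{eq:noise}
W_2^2(\mu_n,\sigma)\le W_2^2(\nu_n,\sigma)+2\lambda K\qquad\text{for every }\sigma .
\end{equation}
Define the Moreau envelope
\[
\cM_n:=\min_\sigma\big\{\cF(\sigma)+KW_2^2(\nu_n,\sigma)\big\},
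\]
and let $\sigma_n$ be a minimizer. One exists because sublevel sets of $\cF$ are weakly compact and $W_2$ is weakly lower semicontinuous.

\begin{lemma}\label{lem:envelope}
If $\lambda\le1/K$, then $\cM_n\le\delta_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Put $q_n=\E|\theta^\lambda_n|^2$ and $u_n=\E[U(\theta^\lambda_n)]$. Expand the square in \eqref{eq:sgld}. Assumptions~\ref{as:growth} and~\ref{as:diss}, with $\lambda K\le1$ and $d/\beta\le K$, give
\begin{equation}\label{eq:moment}
q_{n+1}\le(1-2\lambda\gamma)q_n-\lambda u_n+5\lambda K .
\end{equation}

Let $n\ge1$ and $r=W_2(\nu_n,\sigma_n)$. Couple $\mu_n$ and $\sigma_n$ optimally, independently of $X_{n+1}$. Assumptions~\ref{as:growth} and~\ref{as:semi} give
\[
W_2^2(\nu_{n+1},\sigma_n)\le(1+\lambda K)W_2^2(\mu_n,\sigma_n)+2\lambda\int U\,d(\sigma_n-\mu_n)+\lambda^2K(K+u_n).
\]
Bound $W_2^2(\mu_n,\sigma_n)$ by fact (i), and $\lambda KW_2^2(\mu_n,\sigma_n)$ by \eqref{eq:noise}. This yields
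\[
W_2^2(\nu_{n+1},\sigma_n)\le(1+\lambda K)r^2+2\lambda\big(\cF(\sigma_n)-\cF(\mu_n)\big)+\lambda^2K(3K+u_n).
\]
Using $\mu_n$ as a competitor in $\cM_n$ gives $\cF(\sigma_n)-\cF(\mu_n)\le-Kr^2+2\lambda K^2$. Using $\sigma_n$ as a competitor in $\cM_{n+1}$, we obtain
\begin{equation}\label{eq:descent}
\cM_{n+1}\le\cM_n-\lambda K^2r^2+\lambda^2K^2(7K+u_n).
\end{equation}

The minimality of $\sigma_n$ and the triangle inequality imply $|\partial\cF|(\sigma_n)\le2Kr$. By \eqref{eq:pl} and $\alpha\le K$,
\[
\cM_n\le\frac{2K^2r^2}\alpha+Kr^2\le\frac{3K^2r^2}\alpha .
\]
Set $Y_n=\cM_n+\lambda K^2q_n$. The terms in $u_n$ cancel between \eqref{eq:moment} and \eqref{eq:descent}. Since $\alpha/3\le2\gamma$,
\[
Y_{n+1}\le(1-\alpha\lambda/3)Y_n+12\lambda^2K^3 .
\]
Hence $Y_n\le e^{-\alpha\lambda(n-1)/3}Y_1+36\lambda K^3/\alpha$.

It remains to bound $Y_1$. Integration by parts gives $\int\langle h,\theta\rangle\,d\pi'_\beta=d/\beta$, so $\int|\theta|^2d\pi'_\beta\le2K/\gamma$ by Assumption~\ref{as:diss}. The second moment of $\nu_1$ is at most $q_1\le q_0+5$. Using $\pi'_\beta$ as a competitor in $\cM_1$,
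\[
Y_1\le3Kq_1+4K^2/\gamma\le19K(q_0+K/\gamma).
\]
Since $e^{\alpha\lambda/3}\le20/19$, the lemma follows.
\end{proof}

\section{Estimates for the excess risk}\label{app:risk}

\begin{lemma}\label{lem:gibbs}
For every $\sigma$, $\displaystyle\int U\,d\sigma\le2\cF(\sigma)+\frac{3d}\beta\log(e\beta K)$.
\end{lemma}

\begin{proof}
The entropy inequality gives $\frac\beta2\int U\,d\sigma\le\KL(\sigma\,|\,\pi'_\beta)+\log(Z_{\beta/2}/Z_\beta)$. Since $U\ge0$ and $\beta\ge d/K$, Assumption~\ref{as:diss} gives
\[
Z_{\beta/2}\le\int e^{-(d/2K)U}d\theta\le\Big(\frac{2\pi eK}{\gamma d}\Big)^{d/2}.
\]
Let $\theta^*$ minimize $U$. By \eqref{eq:sqrt}, $U(\theta^*+x)\le K|x|+K|x|^2/4$. Put $s=d/(\beta K)\le1$. Jensen's inequality with respect to $\mathcal N(\theta^*,s^2d^{-1}I_d)$ gives
\[
\log Z_\beta\ge-\frac54d+\frac d2\log\frac{2\pi es^2}d .
\]
Since $K/(\gamma s^2)\le(\beta K)^3$, we obtain $\log(Z_{\beta/2}/Z_\beta)\le\frac54d+\frac32d\log(\beta K)$. The claim follows.
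\end{proof}

\section{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
The functional inequalities are Lemma~\ref{lem:lsi}. By \eqref{eq:pl}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:envelope},
\[
W_2^2(\nu_n,\pi'_\beta)\le\Big(W_2(\nu_n,\sigma_n)+\sqrt{2\cF(\sigma_n)/\alpha}\Big)^2\le\Big(\frac1K+\frac2\alpha\Big)\cM_n\le\frac{3\delta_n}\alpha .
\]
Since $2\lambda K\le\delta_n/K\le\delta_n/\alpha$, \eqref{eq:noise} gives the Wasserstein bound. It also gives $KW_2^2(\mu_n,\sigma_n)\le2\delta_n$.

Put $u=\int U\,d\sigma_n$. By \eqref{eq:sqrt} and Minkowski's inequality,
\[
\sqrt{K+\E[U(\theta_n^\lambda)]}\le\sqrt{K+u}+\sqrt{\delta_n/2}.
\]
Squaring gives $\E[U(\theta_n^\lambda)]\le\sqrt{2K\delta_n}+\frac32u+\frac32\delta_n$. Lemma~\ref{lem:gibbs} and $\cF(\sigma_n)\le\delta_n$ complete the proof.
\end{proof}

\begin{proof}[\textbf{Proofs of Theorems~\ref{thm:lsi} and~\ref{thm:sgld}}]
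If $\gamma N\log N\le L$, Lemmas~\ref{lem:hidden} and~\ref{lem:structure} show that Theorem~\ref{thm:general} applies with $d=N+1$ and $\beta_0=1/\gamma$. This proves both theorems in that range.

Otherwise $\beta V$ is $2\beta\gamma$-strongly convex. The Bakry--\'Emery bounds, which hold without smoothness \cite[Proposition 3.1]{BoL}, give $2C_P(\pi_\beta)\le\rho(\pi_\beta)\le1/(\beta\gamma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:complexity}}]
Let $(\eta^*,a^*)$ minimize $F$ on $\R\times A_N$. Then $\eta^*$ is a $\bar q$-quantile of $\langle a^*,X\rangle$, so $|\eta^*|^2\le M^2/\min\{\bar q,1-\bar q\}$.

Choose $w\in\mathbb H$ with $g(w)=(1-\epsilon)a^*+\epsilon N^{-1}\mathbf 1$. The function $F$ is $L$-Lipschitz in $a$ for the $\ell^1$ norm. By \eqref{eq:identity},
\[
\min V\le V(\eta^*,w)\le\min_a\CVaR(a)+2L\epsilon+\gamma|\eta^*|^2+\gamma N\log^2(N/\epsilon)\le\min_a\CVaR(a)+C\epsilon .
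\]
The chosen parameters satisfy the hypotheses of Theorem~\ref{thm:sgld} and give $\delta_n\le56\epsilon^2/K$. The last term in that theorem decreases in $\beta$. It is therefore at most $5\gamma(N+1)\log(eK/\gamma)\le C\epsilon$. Since $\CVaR(g(w_n))\le V(\theta_n^\lambda)$, the bound follows. Finally, $K=\widetilde{\mathcal O}(1)$ and $1/\alpha=\widetilde{\mathcal O}(N^2\epsilon^{-2})$, which gives the number of steps.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
We use the following consequence of continuity and quadratic growth. If $V_\kappa\ge\min V_\kappa+c$ on a set $S$, then $\pi_{\beta,\kappa}(S)\le e^{-c\beta/2}$ for all large $\beta$.

(i) Let $\kappa\ge N$. The function $z$ is positive and convex both in $w$ and in $a=g(w)$, so $(\kappa-N)z^2$ is convex in both. Thus Lemma~\ref{lem:hidden} holds for $V_\kappa$. The bounds \eqref{eq:R} hold for $|\theta|^2+\kappa z^2$, with $\kappa\log^2N$ in place of $N\log^2N$ and $\kappa+1$ in place of $N+1$. The proof of Lemma~\ref{lem:structure} then gives Assumptions~\ref{as:growth}--\ref{as:diss} for all sufficiently large $K$. For large $K$ we also have $\beta_0=1/\gamma$, and Theorem~\ref{thm:general} applies.

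Let $\kappa<N$, and take $X\equiv(0,0,k,\dots,k)$ with $k$ large. With $a=g(w)$ and $b=\sum_{i\ge3}a_i$, we have $V_\kappa\ge kb$. Taking $b=1/k$, $\eta=1$, $\bar w=0$ and equal weights within each of the two groups shows that $\min V_\kappa=\mathcal O(\log^2k)$. Therefore, as $k\to\infty$, $b\to0$ and $z\ge N^{-1}\log(1/b)\to\infty$, uniformly over all minimizers.

Suppose that a minimizer has $a_1=a_2=m$, where $m\ge1/4$ for large $k$. Replace these two weights by $m(1+s)$ and $m(1-s)$, keeping $\eta$, $\bar w$ and the other weights fixed. The loss $F$ does not change. By \eqref{eq:identity}, the penalty is
\[
\gamma\Big(\eta^2+N\bar w^2+\sum_i\log^2a_i-(N-\kappa)z^2\Big),
\]
and it changes by
\[
2\gamma s^2\big(1-\log m-(1-\kappa/N)z\big)+\mathcal O(s^4).
\]
For large $k$ and small $s\ne0$ this is negative, which is a contradiction.

Fix such a $k$. No minimizer has $w_1=w_2$, so there are $r,c>0$ such that $V_\kappa\ge\min V_\kappa+c$ on $S=\{|w_1-w_2|\le r\}$. Let $f$ be $(w_1-w_2)/r$ truncated to $[-1,1]$. By symmetry it has mean zero. Its variance is at least $1-\pi_{\beta,\kappa}(S)$, and its energy is at most $2r^{-2}\pi_{\beta,\kappa}(S)$. This proves (i).

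(ii) Put $s=\log(1/\gamma)\ge1$, $\zeta=w_2-w_1$ and $S=\{s\le\zeta\le s+1\}$. On $S$ we have $V\ge a_2\ge1/2$. Taking $\eta=a_2=1/8$ and $\bar w=0$ shows that $\min V\le1/4$ for small $\gamma$. So $\pi_\beta(S)\le e^{-\beta/8}$ for large $\beta$.

In the linear coordinates $(\eta,\bar w,\zeta)$, \eqref{eq:identity} gives, almost everywhere on $S$,
\[
|\partial_\zeta V|\le\frac{a_1a_2}{1-\bar q}+2\gamma\big(|\log a_1|+|\log a_2|\big)\le C\gamma s .
\]
Let $m$ be the density of $\zeta$ under $\pi_\beta$. Then $\log m$ is $C\beta\gamma s$-Lipschitz on $[s,s+1]$. Fix $\chi\in C_c^1((0,1))$ with $\int\chi^2=1$, and put $f=\chi(\zeta-s)/\sqrt{m(\zeta)}$. We have $\int f^2d\pi_\beta=1$ and
\[
\Ent_{\pi_\beta}(f^2)\ge-\log\pi_\beta(S)\ge\beta/8,\qquad\cE_{\pi_\beta}(f)\le C(1+\beta^2\gamma^2s^2).
\]
This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:anypenalty}}]
The inverse of $g$ on $\mathbb H$ is $a\mapsto\Pi\log a$. For $a\in A_N^\circ$ and $u\in\mathbb H$, put $\|u\|_a^2=|\Pi(u_i/a_i)_i|^2$. We first show that
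\begin{equation}\label{eq:necessary}
\langle u,\nabla^2P(a)u\rangle\ge T^{-1}\|u\|_a^2 .
\end{equation}
Suppose that at some $a^0$ the least eigenvalue $b$ of $\nabla^2P(a^0)$ relative to $\|\cdot\|_{a^0}^2$ is less than $1/T$. Choose $c\ge0$ with $0<b+c<1/T$, and set
\[
\psi(a)=-\langle\nabla P(a^0),a-a^0\rangle+\frac c2\|a-a^0\|_{a^0}^2+k|a-a^0|^4 .
\]
Since $P$ is bounded below, for large $k$ the point $a^0$ is the unique minimizer of $\psi+P$. The Hessian of $(\psi+P)\circ g$ at the corresponding $w^0\in\mathbb H$ has least eigenvalue $b+c$.

By Laplace's method, the law of $\sqrt\beta(w-w^0)$ converges weakly to a Gaussian measure with Poincar\'e constant $1/(b+c)>T$. Hypothesis (ii) says that these rescaled laws have Poincar\'e constant at most $T$, and this bound passes to the limit. The contradiction proves \eqref{eq:necessary}.

Let $a$ and $a'$ be the minimizers in hypothesis (i) for the indices $1$ and $i\ne1$, and put $u=a'-a$. Then $u_i\ge1/2$ and $u_1<0$. The first-order conditions give
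\[
\langle\nabla P(a')-\nabla P(a),u\rangle=u_i-u_1\le2 .
\]
For any vector $r$ we have $|\Pi r|^2\ge(r_i-r_1)^2/2$. Integrating \eqref{eq:necessary} along the segment from $a$ to $a'$,
\[
2\ge\frac1{2T}\int_0^1\frac{u_i^2\,ds}{(a_i+su_i)^2}=\frac{u_i^2}{2Ta_ia_i'}\ge\frac1{8Ta_i}.
\]
Thus $a_i\ge1/(16T)$ for every $i\ne1$. These weights sum to at most $\epsilon$, which proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:examples}}]
The function $F(a)=\E[\psi(a,X)]$ is convex. Its subgradient $v=\E[G(a,X)]$ has maximum norm, or operator norm, at most $L$. So $F$ oscillates by at most $2L$, and we may assume that $|F|\le L$. In the vector case, the proofs of Lemmas~\ref{lem:hidden} and~\ref{lem:structure} apply with $\eta$ deleted. We turn to the matrix case, where $d=N(N+1)/2$.

\emph{Assumptions~\ref{as:growth}--\ref{as:diss}.} Duhamel's formula and H\"older's inequality for Schatten norms bound the $k$th derivative of $\tr e^w$ in directions $u_1,\dots,u_k$ by $\tr e^w\prod_i\|u_i\|_{\rm op}$. The function $z$ is convex, and it follows that
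\[
0\le z''[u,u]\le\|u\|_{\rm op}^2\le|u|^2,\qquad|z'''[v,u,u]|\le6\|v\|_{\rm op}|u|^2 .
\]
Since $g=\nabla z+N^{-1}I_N$, the stochastic gradient of the loss is $H^0=(\nabla^2z)G$. Hence $|H^0|^2\le z''[G,G]\le\|G\|_{\rm op}^2$, and the loss satisfies Assumption~\ref{as:semi} with constant $6L$.

In an eigenbasis of $a=g(w)$, with eigenvalues $a_i$,
\[
\langle h^0(w),w\rangle=\sum_ia_i\big(v_{ii}-\tr(av)\big)\log a_i\ge-2L\log N .
\]
So \eqref{eq:h0} holds. The bounds \eqref{eq:R} and the last part of the proof of Lemma~\ref{lem:structure} are unchanged.

\emph{Assumption~\ref{as:hidden}.} Let $\Pi$ be the orthogonal projection onto traceless matrices. Set
\[
\Psi(t,a)=\Pi\log a+tN^{-1/2}I_N,\qquad\varphi(t,a)=t^2/2-\log\det a .
\]
Self-concordance follows as in Lemma~\ref{lem:hidden}, with $r_i$ the eigenvalues of $a^{-1/2}\dot a\,a^{-1/2}$. In an eigenbasis of $a$, the derivative of the matrix logarithm divides the $(i,j)$ entry by
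\[
m_{ij}=\int_0^1a_i^sa_j^{1-s}ds\ge\sqrt{a_ia_j}.
\]
This gives \eqref{eq:dominate}. Identity \eqref{eq:identity}, applied to the eigenvalues, gives
\[
U\circ\Psi-2\gamma\varphi=F(a)+\gamma\sum_i(\log^2a_i+2\log a_i)+\mathrm{const}.
\]
A symmetric convex function of the eigenvalues is a convex function of the matrix \cite{Davis}, so this is convex.

On the positive definite cone, the logarithm has Jacobian $\prod_{i\le j}m_{ij}^{-1}$, which is homogeneous of degree $-d$. As in Lemma~\ref{lem:hidden}, $|\det\Psi'|$ is a constant multiple of this product. Therefore
\[
N\varphi-\log|\det\Psi'|=\frac{Nt^2}2+\sum_{i<j}\log\int_0^1a_i^{s-1}a_j^{-s}ds+\mathrm{const}.
\]
Each integrand is log-convex in $(a_i,a_j)$, and so is each integral. The sum is thus a symmetric convex function of the eigenvalues, and Assumption~\ref{as:hidden} holds with $J=N$. Finally, the last inequality in Lemma~\ref{lem:structure} gives $(d/K)\log(eK/\gamma)\le N/\gamma$, so $\beta_0=N/\gamma$.
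\end{proof}

\end{document}
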